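# Rounding without Tail Bounds: The Case of Deep Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Noble and Bilmes [2] showed that the multilinear extension of a deep submodular function (DSF) is close to its natural concave extension. They deduced that gradient ascent and pipage rounding nearly maximize a DSF over a matroid of large rank. We give a simpler proof. It replaces the Chernoff bound and the union bound by one application of the Cauchy–Schwarz inequality, and it carries a truncated expectation through the network. The comparison theorem takes half a page and uses no outside result beyond Cauchy–Schwarz and Jensen. Both guarantees of [2] follow with their stated constants, and the dependence on the width of the network disappears.

## 1 Introduction

Let $V=[n]$. Submodularity of $f:2^V\to\mathbb R_+$ means that the gain $f(A\cup\{v\})-f(A)$ from a new element $v$ never increases as $A$ grows. For monotone submodular $f$, the continuous greedy algorithm achieves the ratio $1-1/e$ under a matroid constraint [6]. Deep submodular functions [8, 4] are computed by networks with non-negative weights and concave activations, and for them one can often do better.

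A DSF $f$ has a multilinear extension $\mathcal L_f$. It also has a concave extension $F$, obtained by feeding fractional inputs to the network. The main theorem of Bai, Noble and Bilmes [2, Theorem 1] states that, for $x\in[0,1]^n$ and $0<\delta<1$,

$$(1-\delta)\Big[1-d\,e^{-\delta^2\Delta(x)/2}\Big]F(x)\;\le\;\mathcal L_f(x)\;\le\;F(x). \tag{1}$$

Here $d$ is the width of the first layer, and $\Delta(x)$, defined in (3), measures the first-layer inputs in units of their largest weights. The algorithmic form [2, Theorem 3] is the approximation ratio

$$\max_{0<\delta<1}\,(1-\epsilon)(1-\delta)\Big[1-d\,e^{-\delta^2k/\rho}\Big] \tag{2}$$

after $O(n^2/\epsilon^2)$ gradient steps. Here $k$ is the rank of the matroid, and $\rho=w_{\max}/w_{\min}$ is the ratio of the extreme first-layer weights.

The proof in [2] applies a weighted Chernoff bound at every first-layer node and takes a union bound. It then propagates the resulting event through the network and converts its probability into an expectation. We work with expectations throughout. We cap the random value of each node at its fractional value, and observe that neither sums nor activations increase the expected relative loss. This has three benefits.

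1. **Fewer ingredients.** There is no tail bound, exponential moment or union bound. The only probabilistic calculation is the variance of a linear form.
2. **No dependence on width.** The factor in (1) improves to $\min\{1-\delta,\ \delta^2\Delta(x)\}$.
3. **The full exponent.** Substituting $\Delta\ge k/\rho$ into (1) gives only half of the exponent printed in (2). The new factor gives (2) as printed.

### 1.1 Background and Related work

The closest work is [2], which contains the only earlier proof of (1) that we know. The induction over sums and activations comes from Lemmas 5 and 6 of that paper, as does the use of the chord inequality for a concave function. Our contribution is the choice of induction hypothesis, which makes concentration unnecessary. The passage from the comparison theorem to the algorithm follows [2], with the constants made explicit.

Rounding a concave relaxation by pipage goes back to Ageev and Sviridenko [1], and Karimi et al. [11] combined it with gradient ascent for coverage functions. For sums of concave functions of linear forms, ratios given by Poisson expectations appear in [12, 3], and a faster algorithm appears in [9]. Si Salem et al. [14] compare sums of truncated linear forms with their relaxations under negatively correlated rounding. These results treat a single layer of activations.

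Bounding a truncated mean by the mean and variance is classical in inventory theory. It is due to Scarf [13], and Gallego and Moon [10] gave a proof by Cauchy–Schwarz. Our first-layer estimate is a bound of this kind. Truncated means also underlie Yan's computation of the correlation gap of uniform matroids [15].

## 2 Background and Problem Setup

We write $\mathbf 1_A$ for the indicator vector of $A\subseteq V$. Inequalities between vectors are coordinatewise.

### 2.1 Matroids and matroid polytopes

Let $\mathcal M=(V,\mathcal I)$ be a matroid of rank $k$. We delete elements that lie in no independent set, so every singleton is independent. The matroid polytope is $\mathcal P=\operatorname{conv}\{\mathbf 1_A:A\in\mathcal I\}$. The base polytope $\mathcal B$ is the convex hull of the indicator vectors of bases, so $\|y\|_1=k$ for $y\in\mathcal B$.

Every $x\in\mathcal P$ satisfies $x\le y$ for some $y\in\mathcal B$: write $x$ as a convex combination of independent sets, and extend each set to a base.

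### 2.2 Deep Submodular Functions (DSFs)

A network has layers $V^{(0)}=V,V^{(1)},\dots,V^{(K)}=\{o\}$, with $d=|V^{(1)}|$. Each node $u\in V^{(i)}$, $i\ge1$, has a non-negative weight vector $w_u$ indexed by $V^{(i-1)}$. It also has an *activation* $\phi_u:\mathbb R_+\to\mathbb R_+$, which is concave and non-decreasing with $\phi_u(0)=0$. The input to $u$ at $x\in[0,1]^n$ is

$$H_u(x)=w_u\cdot x\quad(i=1),\qquad H_u(x)=\sum_{u'\in V^{(i-1)}}w_u(u')\,\phi_{u'}\big(H_{u'}(x)\big)\quad(i>1).$$

The output is $\bar F=\phi_o\circ H_o$, and the DSF is

$$f(A)=\bar F(\mathbf 1_A)+m\cdot\mathbf 1_A .$$

As in [2], the modular term satisfies $m\ge0$. Every such $f$ is monotone and submodular [8, 4]. We discard first-layer nodes with $w_u=0$, and let $w_{\min}$ and $w_{\max}$ be the smallest and largest entries of the first-layer weight vectors.

### 2.3 DSF maximization

The goal is to approximate $\mathrm{OPT}=\max_{A\in\mathcal I}f(A)$, given the network that defines $f$.

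## 3 Continuous extensions of a DSF

### 3.1 The natural concave extension

Put $F(x)=\bar F(x)+m\cdot x$, so that $F(\mathbf 1_A)=f(A)$. Non-negative sums and activations both preserve the property of being concave and non-decreasing. Hence $F$ has this property.

### 3.2 Multilinear extension

Let $X\in\{0,1\}^n$ have independent coordinates with $\mathbb EX=x$. The multilinear extension is $\mathcal L_f(x)=\mathbb E F(X)$. Define

$$\Delta(x)=\min_{u\in V^{(1)}}\frac{w_u\cdot x}{\max_{v\in V}w_u(v)}. \tag{3}$$

**Rounding.** Like [2], we use the following published guarantee for the algorithm. Given $y\in\mathcal B$, randomized pipage rounding returns in polynomial time a random base $\hat A$ such that $\mathbb Ef(\hat A)\ge\mathcal L_f(y)$ for every submodular $f$ [6, 7]. It plays no part in the next theorem.

**Theorem 1.** *For every DSF $f$, every $x\in[0,1]^n$ and every $0<\delta<1$,*

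$$\min\{1-\delta,\ \delta^2\Delta(x)\}\,F(x)\;\le\;\mathcal L_f(x)\;\le\;F(x).$$

*Proof.* See Appendix A. ∎

**Corollary 1** ([2, Theorem 1])**.** *Inequality (1) holds.*

*Proof.* For $t\ge0$ we have $0\le1-e^{-t}\le\min\{1,t\}$, and so

$$\min\{1-\delta,t\}\;\ge\;(1-\delta)(1-e^{-t}). \tag{4}$$

Take $t=\delta^2\Delta(x)$ and use $e^{-t}\le d\,e^{-t/2}$. ∎

When $\Delta=\Delta(x)>1$, the choice $\delta=\Delta^{-1/2}$ gives the factor $1-\Delta^{-1/2}$ at every depth and width. This order of loss is optimal. For $f(A)=\min\{|A|,k\}$ and $x=(k/n)\mathbf 1_V$ we have $\Delta=k$, and as $n\to\infty$ the relative loss tends to $e^{-k}k^k/k!\sim(2\pi k)^{-1/2}$ [15].

## 4 Projected Gradient Ascent

We now assume $w_{\min}>0$ and $\mathrm{OPT}>0$, since the guarantee (2) is otherwise trivial.

### 4.1 Supergradient

Gradient ascent starts at the origin, so we take the right derivatives $\phi_u'(0)$ to be finite, as in [2, Appendix C]. Let $g(x)$ be computed by the chain rule, using at each node a supergradient of $\phi_u$ at its input, and using $\phi_u'(0)$ if that input is zero. These slopes lie in $[0,\phi_u'(0)]$, and all weights are non-negative. By induction over the layers, $g(x)$ is therefore a supergradient of $F$, and $0\le g(x)\le g(0)$. Put

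$$\gamma=\|g(0)\|_\infty,\qquad \kappa=\gamma/\mathrm{OPT}.$$

The bound $O(n^2/\epsilon^2)$ in [2] treats $\kappa$ as a constant. It can be controlled by the normalization of [2, Section 2.2.1], which also makes the derivatives finite. Let $\beta_u$ be the least positive value of $H_u(\mathbf 1_A)$ over $A\subseteq V$, and replace $\phi_u$ on $[0,\beta_u]$ by its chord. If there is no positive value, replace $\phi_u$ by zero. The new functions are activations, and $f$ is unchanged.

**Lemma 1.** *After this normalization, $\kappa\le\rho$.*

*Proof.* See Appendix B. ∎

### 4.2 Projected gradient ascent

Let $\Pi_{\mathcal P}$ denote Euclidean projection onto $\mathcal P$. As in [2], running time counts gradient steps, and rounding is charged separately.

**Algorithm 1** (gradient ascent and rounding, after [2]).

1. Set $x^{(0)}=0$ and $\eta=1/(\gamma\sqrt T)$.
2. Iterate $x^{(t+1)}=\Pi_{\mathcal P}\big(x^{(t)}+\eta\,g(x^{(t)})\big)$, and set $\hat x=\frac1T\sum_{t=1}^Tx^{(t)}$.
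3. Choose $y\in\mathcal B$ with $y\ge\hat x$, and return its pipage rounding $\hat A$.

The move to $\mathcal B$ in step 3 is not written out in [2], although the analysis there uses $\|x\|_1=k$. Appendix D shows that it cannot be omitted.

**Lemma 2.** *If $T\ge\kappa^2n^2/\epsilon^2$, then $F(\hat x)\ge(1-\epsilon)\max_{\mathcal P}F$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let $0<\epsilon<1$ and $T\ge\kappa^2n^2/\epsilon^2$. Then Algorithm 1 satisfies*

$$\mathbb Ef(\hat A)\;\ge\;(1-\epsilon)\max_{0<\delta<1}\min\{1-\delta,\ \delta^2k/\rho\}\cdot\mathrm{OPT}.$$

*For a normalized network, $T=\lceil\rho^2n^2/\epsilon^2\rceil$ suffices.*

*Proof.* Fix $\delta$ and let $c=\min\{1-\delta,\delta^2k/\rho\}$. Since $\|y\|_1=k$, we have $\Delta(y)\ge k/\rho$. Pipage rounding, Theorem 1, monotonicity and Lemma 2 give, in turn,

$$\mathbb Ef(\hat A)\ge\mathcal L_f(y)\ge cF(y)\ge cF(\hat x)\ge c(1-\epsilon)\,\mathrm{OPT}.$$

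The last assertion follows from Lemma 1. ∎

**Corollary 2** ([2, Theorem 3 and Corollary 2])**.** *With the same $T$, Algorithm 1 achieves the ratio (2). It also achieves the ratio $\max_{0<\delta<1}\big(1-\epsilon-\delta-e^{-\delta^2k/\rho}\big)$.*

*Proof.* By (4), the ratio is at least $(1-\epsilon)(1-\delta)(1-e^{-\delta^2k/\rho})$ for every $\delta$. For each $\delta$, this product is at least both of the expressions being maximized. ∎

## A Proof of Theorem 1

The upper bound is Jensen's inequality. For the lower bound, write $\Delta=\Delta(x)$ and $c=\min\{1-\delta,\delta^2\Delta\}$. We may assume $\Delta>0$, since otherwise $c=0$. Call a function $H:[0,1]^n\to\mathbb R_+$ *good* if

$$\mathbb E\min\{H(X),H(x)\}\;\ge\;c\,H(x).$$

**First-layer inputs are good.** Let $w$ be a first-layer weight vector and put $Z=(w\cdot X)/(w\cdot x)$. Then $Z\ge0$, $\mathbb EZ=1$, and

$$\operatorname{Var}Z\le\frac{\sum_v w(v)^2x_v}{(w\cdot x)^2}\le\frac{\max_v w(v)}{w\cdot x}\le\frac1\Delta .$$

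Let $a=\mathbb E\min\{Z,1\}$, and note that $\Pr[Z>1]\le a$. By Cauchy–Schwarz,

$$(1-a)^2=\Big(\mathbb E\big[(Z-1)\mathbf 1_{\{Z>1\}}\big]\Big)^2\le\operatorname{Var}Z\cdot\Pr[Z>1]\le\frac a\Delta .$$

If $a<1-\delta$, this gives $a\ge\delta^2\Delta$. In either case $a\ge c$, as required.

**Non-negative combinations of good functions are good.** For $H=\sum_i\alpha_iH_i$ with $\alpha_i\ge0$, take expectations in

$$\min\{H(X),H(x)\}\;\ge\;\sum_i\alpha_i\min\{H_i(X),H_i(x)\}.$$

**An activation $\phi$ of a good function $H$ is good.** Put $\mu=H(x)$. The case $\mu=0$ is trivial. Otherwise, since $\phi$ is non-decreasing and lies above its chord on $[0,\mu]$,

$$\min\{\phi(H(X)),\phi(\mu)\}=\phi\big(\min\{H(X),\mu\}\big)\;\ge\;\frac{\phi(\mu)}{\mu}\min\{H(X),\mu\}.$$

The right side has expectation at least $c\,\phi(\mu)$.

The output $\bar F$ is built from the first-layer inputs by these two operations, so it is good. Hence

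$$\mathcal L_f(x)=\mathbb E\bar F(X)+m\cdot x\;\ge\;c\,\bar F(x)+m\cdot x\;\ge\;c\,F(x).\qquad∎$$

## B Proof of Lemma 1

Fix $v\in V$ and let $z=\mathbf 1_{\{v\}}/\rho$. For every first-layer node $u$ and every non-empty $A$, we have $H_u(z)\le w_{\min}\le H_u(\mathbf 1_A)$. By monotonicity, $H_u(z)\le H_u(\mathbf 1_A)$ then holds at every node. In particular $H_u(z)\le\beta_u$ whenever $\beta_u$ is defined.

Thus every activation stays in its linear range along the segment from $0$ to $z$. It follows that

$$g(0)_v/\rho=F(z)\le f(\{v\})\le\mathrm{OPT}.\qquad∎$$

## C Proof of Lemma 2

This is the standard analysis of projected subgradient methods [5, Theorem 3.2]. Let $x^*$ maximize $F$ on $\mathcal P$. Projection does not increase the distance to $x^*$, and $\|g(x)\|_2^2\le n\gamma^2$. The supergradient inequality therefore gives

$$\|x^{(t+1)}-x^*\|_2^2\le\|x^{(t)}-x^*\|_2^2-2\eta\big(F(x^*)-F(x^{(t)})\big)+\eta^2n\gamma^2 .$$

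Sum over $t=1,\dots,T$, and use $\|x^{(1)}-x^*\|_2^2\le n$ and the concavity of $F$:

$$F(x^*)-F(\hat x)\le\frac{n}{2\eta T}+\frac{\eta n\gamma^2}{2}=\frac{n\gamma}{\sqrt T}\le\epsilon\,\mathrm{OPT}\le\epsilon F(x^*).\qquad∎$$

## D Why rounding starts from the base polytope

This example explains step 3 of Algorithm 1 and is not used in any proof. Let $f(A)=\min\{w\cdot\mathbf 1_A,1\}$, where half of the weights equal $1$ and half equal $2$. Impose the constraint $|A|\le k$. Then $\mathrm{OPT}=1$ and $\gamma=\kappa=\rho=2$, so the choice of $T$ in Theorem 2 gives $\eta\le\epsilon/(4n)$.

The ascent moves along $w$ and stops once $w\cdot x>1$. By induction, the projection is never active and every iterate satisfies

$$w\cdot x\le1+\eta\|w\|_2^2\le1+\tfrac58\epsilon,\qquad \|x\|_1=\tfrac35\,w\cdot x\le\tfrac35+\tfrac38\epsilon<1.$$

Since $f(A)\le|A|$, any rounding that preserves the marginals of $\hat x$ has expected value at most $\frac35+\frac38\epsilon$. For small $\epsilon$ and large $k$ this is below (2). The guarantee of [2] must therefore be read with $\hat x$ first raised to the base polytope.
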